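# Run-size economy and partial aliasing in mixed fractional factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-regular fractions are used because they save runs, and partial aliasing is regarded as the price of the saving. We prove two forms of this principle for mixed-level orthogonal arrays of strength at least three, with any number of factors and no assumed coding. If all the partitions in the lattice generated by the factors are mutually orthogonal, some regular fraction with the same run size and numbers of levels keeps every full factorial projection. If the numbers of levels are squarefree, it suffices that the marginal projectors commute, and the regular fraction can be chosen with the same generalized word length pattern on every projection. In neither case need the array itself be regular under any relabelling.

## 1. Introduction

A regular fraction has a simple alias structure, but it exists only for special run sizes. Other orthogonal arrays can be smaller, and their effects are usually partially aliased; see Xu, Phoa and Wong (2009). Can a fraction have the first advantage together with the second?

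Pistone and Rogantin (2008, Prop. 5) give a negative answer for one system of contrasts. With levels coded by roots of unity, a fraction is regular exactly when any two monomial terms are orthogonal or totally confounded. For qualitative factors, however, the coding is arbitrary, and their criterion leaves out even the usual GF$(p^s)$ fractions. Rapallo and Rogantin (2017) study level permutations for a prime number of levels.

Coding-free notions are available. Grömping and Bailey (2016) define geometric regularity through commuting projectors. The orthogonal block structures of the analysis of variance require commutation for a whole lattice of partitions; see Tjur (1984) and Bailey (2004, Ch. 6). Both notions admit arrays which come from no group, and at strength two these can have parameters that no regular fraction has.

Comparisons with regular fractions are known when a group is given in advance. Voss (1988) replaces single-generator generalized cyclic designs by pseudo-factor designs, and Forney (1992) compares group codes with codes over elementary abelian groups. Groups have been recovered from particular configurations of partitions by Matúš (1999) and by Bailey, Cameron, Praeger and Schneider (2022).

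In the present paper neither a group nor a configuration is given. For arrays of strength at least three we prove the following.

- If the factors generate a lattice of mutually orthogonal partitions, the parameters and the factorial projections of the array are attained by a regular fraction (Theorem 1). The numbers of levels are arbitrary.
- If the array is only geometrically regular and the numbers of levels are squarefree, the same holds. All the word length patterns are then attained too, by a fraction which is regular in the complex coding (Theorem 2).

Theorem 1 also shows that, under its hypothesis, orthogonal Latin squares are the only further ingredient needed at strength two. We do not know whether Theorem 1 holds under geometric regularity alone when some number of levels has a square factor.

Sections 2 and 3 contain the definitions. Group actions are constructed from partitions in Section 4. The main results are in Sections 5 and 6, and examples follow in Section 7. Standard facts on lattices are collected in the Appendix.

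## 2. Partitions of the runs

Let $\mathcal F$ be a fraction with $N$ runs, replicates being counted as different runs. The factors are indexed by $M=\{1,\dots,m\}$. Factor $i$ has $n_i$ levels, and its level in run $x$ is $x_i$. The fraction *factorially projects* on $I\subseteq M$ if all level combinations of the $I$-factors occur equally often. It has *strength* $t\le m$ if this holds whenever $|I|=t$.

Partitions are identified with equivalence relations. We use the following notation.

- $\alpha(x)$ is the class of $x$, and $\alpha\le\beta$ means that $\alpha$ refines $\beta$. The extreme partitions are $0$ and $1$.
- $\theta_I$ is the partition by the levels of the $I$-factors. We write $\theta_i$ for $\theta_{\{i\}}$, $\theta_{Ii}$ for $\theta_{I\cup\{i\}}$, and so on.
- A partition $\alpha$ is *uniform* if all its classes have the same size $|\alpha|$. For uniform $\alpha\le\beta$, the integer $|\beta|/|\alpha|$ is denoted by $[\beta:\alpha]$.
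- An *$\alpha$-move* is a pair $(x,y)$ with $x\,\alpha\,y$.

Two partitions $\alpha,\beta$ *permute* if, for every $\alpha$-move $(x,y)$ and every $x'\in\beta(x)$, there is an $\alpha$-move $(x',y')$ with $y'\in\beta(y)$. We call $(x',y')$ a *transport* of $(x,y)$ along $\beta$. In this case $\alpha\vee\beta$ is the composite of the two relations, and the modular law holds:

$$\gamma\wedge(\alpha\vee\beta)=\alpha\vee(\gamma\wedge\beta)\qquad\text{for all }\gamma\ge\alpha. \tag{1}$$

A partition which permutes with several others permutes with their join.

Two partitions are *orthogonal* if the projectors which average a response over their classes commute. Equivalently, $|A\cap B|=|A||B|/|C|$ whenever an $\alpha$-class $A$ and a $\beta$-class $B$ lie in the same class $C$ of $\alpha\vee\beta$ (Tjur, 1984). Orthogonal partitions therefore permute, and

$$|\alpha(x)|\,|\beta(x)|=|(\alpha\wedge\beta)(x)|\,|(\alpha\vee\beta)(x)|. \tag{2}$$

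At strength two, a function of $x$ which depends only on $x_i$, and also only on $x_j$ for some $j\ne i$, is constant. We use this repeatedly.

## 3. Fractions without partial aliasing

**Definition 1.**

1. $\mathcal F$ is *regular* if its runs form an abelian group $U$ and each factor is a homomorphism of $U$ onto a group of levels. It is a *pseudo-factor* regular fraction if $U$ is a direct sum of groups of prime order.
2. $\mathcal F$ is *hereditarily orthogonal* if any two members of the lattice generated by $\theta_1,\dots,\theta_m$ are orthogonal.
3. $\mathcal F$ is *geometrically regular* if any two of the partitions $\theta_I$ are orthogonal.

Each condition implies the next. With cyclic groups of levels, Item 1 is the definition of Pistone and Rogantin, up to translation and equal replication.

Item 3 says that the canonical correlations between the full models on any two sets of factors are all $0$ or $1$. The contrasts shared by two such models are those of the pseudo-factor $\theta_I\vee\theta_J$. Item 2 says that partial aliasing is still absent when such pseudo-factors are repeatedly adjoined as new columns.

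By (2) and induction on $|I|$, a geometrically regular fraction of strength one factorially projects on $I$ if, and only if,

$$\theta_i\vee\theta_{I\setminus i}=1\qquad\text{for all } i\in I. \tag{3}$$

The *product* of fractions on $M$ has as runs the tuples of runs, and as levels the tuples of levels. A factor may have a single level in some terms of a product. Products of regular fractions are regular.

## 4. Shifts

We adapt the construction of the translations of an affine plane (Artin, 1957, Ch. II). Similar arguments with equivalence relations appear in Gumm (1983).

Let $\kappa\le\nu$ be partitions of a finite set. Two moves $(x,y)$ and $(x',y')$ are *$\theta$-parallel* if $x\,\theta\,x'$ and $y\,\theta\,y'$. Call $\theta$ *admissible* if it permutes with $\kappa$ and $\nu$, and $\nu\wedge\theta\le\kappa$. Then (1) gives $\nu\wedge(\kappa\vee\theta)=\kappa$. Hence, if the $\nu$-moves $(x,y),(x,z)$ are $\theta$-parallel to the $\nu$-moves $(x',y'),(x',z')$ respectively,

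$$y\,\kappa\,z\iff y'\,\kappa\,z'. \tag{4}$$

In this section, $\theta_1$ and $\theta_2$ denote admissible partitions such that every $\theta_1$-class meets every $\theta_2$-class. A *shift* is a set $g$ of $\nu$-moves, closed under $\theta_1$- and $\theta_2$-parallelism of $\nu$-moves, such that $g(x)=\{y:(x,y)\in g\}$ is a single $\kappa$-class for every $x$.

**Proposition 1.**

1. Two shifts with a common move are equal.
2. Let $\nu$ permute with $\theta_1\wedge\theta_2$, and let a set $B$ meet every class of $\theta_1\wedge\theta_2$. Suppose the $\nu$-moves starting in $B$ are labelled so that

   (a) $\theta_1$-parallel or $\theta_2$-parallel moves have the same label;

   (b) $(x,y)$ and $(x,z)$ have the same label exactly when $y\,\kappa\,z$.

   Then every $\nu$-move lies in a shift, and moves with the same label lie in the same shift.
3. Let $\theta_3$ be admissible. Suppose that any three classes, one from each of $\theta_1,\theta_2,\theta_3$, have a common point, and that $\nu$ permutes with each $\theta_a\wedge\theta_b$. Then every $\nu$-move lies in a shift, and shifts are closed under $\theta_3$-parallelism.
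4. Suppose that every $\nu$-move lies in a shift, and that $g(x)$ depends only on $\kappa(x)$ for every shift $g$. Then the shifts form a group acting freely on the $\kappa$-classes, and its orbits are the $\nu$-classes.

*Proof.*

1. By transport along $\theta_1$ and then $\theta_2$, the two shifts have a common move starting at any given point.

2. Label an arbitrary $\nu$-move by transporting it along $\theta_1\wedge\theta_2$ to a move starting in $B$. This is well defined by (a). Property (a) persists, and so does (b), by (4). By transport, every label occurs at every starting point. Thus the moves with a given label form a shift.

3. Let $B$ be a $\theta_3$-class, and label $(x,y)$ by $(\kappa\vee\theta_3)(y)$. Admissibility gives (b). Let $(x,y)$ and $(x',y')$ start in $B$ and be $\theta_a$-parallel, with $a\in\{1,2\}$. Transport $(x,y)$ along $\theta_a\wedge\theta_3$ to $(x',y'')$. Then $y''\,\theta_3\,y$, while $y''$ and $y'$ are related by $\nu\wedge\theta_a\le\kappa$. This gives (a). Finally, $\theta_3$-parallel moves starting in $B$ have the same label, and $B$ is arbitrary.

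4. By transport, a composite of shifts is a shift. By (4), $\kappa$ is a shift, and it acts as the identity. Given $g$ and $x$, some shift $h$ sends $g(x)$ to $\kappa(x)$, and $hg$ is the identity by Item 1. Item 1 also gives freeness. ∎

**Proposition 2.** Let $\mathcal C$ be a lattice of mutually orthogonal partitions of a finite set $X$, containing $0$ and $1$. If $\mathcal C$ is complemented, directly indecomposable and of height at least three, then $X$ has an abelian group structure in which each member of $\mathcal C$ is the coset partition of a subgroup.

*Proof.* By (A3), $\mathcal C$ and its dual are projective spaces. Fix an atom $\alpha$, and call a coatom *transversal* if it is not above $\alpha$. By (A3) there are three non-collinear transversal coatoms $\theta_1,\theta_2,\theta_3$. Non-collinearity gives $\theta_1\vee\theta_2=(\theta_1\wedge\theta_2)\vee\theta_3=1$.

Items 3 and 4 of Proposition 1 apply with $\kappa=0$ and $\nu=\alpha$. They give a group $G_\alpha$ which acts freely, has the $\alpha$-classes as orbits, and preserves $\theta_1,\theta_2,\theta_3$. By Item 1, it is the group of shifts for each pair of these coatoms. Any other transversal coatom is non-collinear with some such pair, so it is preserved, by Item 3. Coatoms above $\alpha$ are also preserved. Taking meets, $G_\alpha$ preserves all of $\mathcal C$.

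For distinct atoms $\alpha,\beta$, a commutator of elements of $G_\alpha$ and $G_\beta$ keeps each point in its $\alpha$-class and in its $\beta$-class. It is therefore the identity.

Now take three distinct collinear atoms $\alpha,\beta,\gamma$, an element $g\in G_\alpha$ and a point $x$. Then $gx=hkx$ for some $h\in G_\beta$ and $k\in G_\gamma$. The permutation $g^{-1}hk$ fixes $x$ and commutes with $G_\delta$ for every atom $\delta$ off the line. These groups generate a transitive group, by (A3), so $g=hk$. Hence $g$ commutes with $G_\alpha$.

The groups $G_\alpha$ thus generate a transitive abelian group. Such a group acts regularly, and its invariant partitions are coset partitions. ∎

## 5. Orthogonal arrays with any numbers of levels

**Theorem 1.** Let $\mathcal F$ be a hereditarily orthogonal array of strength at least two. There is a fraction $\mathcal F^*$ with the same $N,n_1,\dots,n_m$, which factorially projects on every set on which $\mathcal F$ does, and which has the following form.

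1. If $\mathcal F$ has strength at least three, $\mathcal F^*$ is a pseudo-factor regular fraction.
2. In general, $\mathcal F^*$ is the product of a pseudo-factor regular fraction and of arrays $\mathrm{OA}(s^2,s^c,2)$, that is, sets of mutually orthogonal Latin squares.

*Proof.* Let $\mathcal L$ be the lattice generated by the $\theta_i$. It is modular by (1), with top $1$ and bottom $\theta_M$.

*Uniformity.* For a covering pair $\alpha<\beta$ of $\mathcal L$, the ratio $|\beta(x)|/|\alpha(x)|$ depends, by (2), only on $x$ and on the projectivity class $c$ of the pair. Call it $r_c(x)$. Let $\ell_c$ be as in (A1).

If $\ell_c(\theta_i)>0$, then $r_c$ depends only on $x_i$. This happens for at least one $i$, because $0<\ell_c(\theta_M)\le\sum_i\ell_c(\theta_i)$. If it happens for two values of $i$, then $r_c$ is constant.

Fix $i$, and let $\ell$ be the sum of the $\ell_c$ for which $i$ is the only such value. Then $\ell(\theta_j)=0$ for $j\ne i$, so $\ell(\theta_i)$ equals the maximum value $e=\ell(\theta_M)$. By (A1), the elements with $\ell\in\{0,e\}$ form a sublattice. It contains the generators, so it is $\mathcal L$, and $e\le1$. Along a maximal chain from $\theta_i$ to $1$, all the ratios but at most one are thus constant. Their product is $n_i$, so all are constant. Every member of $\mathcal L$ is therefore uniform.

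*Layers.* We use the lattice analogue of the radical series of a module. Put $\rho_0=1$, and let $\rho_{k+1}$ be the meet of the elements covered by $\rho_k$, until $\theta_M$ is reached. By (A2), each interval $[\rho_{k+1},\rho_k]$ is complemented. Write $\alpha_k=\alpha\wedge\rho_k$. We claim that

$$\alpha\vee\beta=1\quad\Longrightarrow\quad\alpha_k\vee\beta_k=\rho_k\ \text{ for all }k. \tag{5}$$

Assume this for $k$, and put $\tau=\alpha_{k+1}\vee\beta_{k+1}\le\rho_{k+1}$. The interval $[\alpha_{k+1},\alpha_k]$ is isomorphic to $[\rho_{k+1},\alpha_k\vee\rho_{k+1}]$, which is complemented. So $\alpha_k$ is the join of the atoms of $[\alpha_{k+1},\alpha_k]$, and likewise for $\beta_k$.

The join of any of these atoms with $\tau$ equals or covers $\tau$. Hence $\rho_k$ is a join of atoms of $[\tau,\rho_k]$. By (A2), $\tau$ is a meet of elements covered by $\rho_k$. Thus $\tau\ge\rho_{k+1}$, which proves (5).

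*Components.* By (A3), each layer $[\rho_{k+1},\rho_k]$ is a direct product of indecomposable intervals $C=[\rho_{k+1},\sigma_C]$. Put

$$\alpha^C=(\alpha_k\vee\rho_{k+1})\wedge\sigma_C .$$

This map preserves order. By (5), $\alpha\vee\beta=1$ implies $\alpha^C\vee\beta^C=\sigma_C$. By (2), the product of $[\sigma_C:\alpha^C]$ over the components of layer $k$ is

$$[\rho_k:\alpha_k\vee\rho_{k+1}]=\frac{[\rho_k:\alpha_k]}{[\rho_{k+1}:\alpha_{k+1}]}.$$

Multiplying over the layers gives

$$\prod_C[\sigma_C:\alpha^C]=[1:\alpha]. \tag{6}$$

Let $\mathcal F_C$ be the fraction whose runs are the $\rho_{k+1}$-classes inside one $\sigma_C$-class, and whose factors are the $\theta_i^C$. By uniformity, $C$ induces an isomorphic lattice of uniform orthogonal partitions on these runs.

If $\mathcal F$ factorially projects on $I$, so does $\mathcal F_C$. This follows from (3), since for $i\in I$

$$\theta_i^C\vee\bigwedge_{j\in I\setminus i}\theta_j^C\ \ge\ \theta_i^C\vee(\theta_{I\setminus i})^C=\sigma_C .$$

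Take the product of all the $\mathcal F_C$ and replicate it $|\theta_M|$ times. By (6), it has $N$ runs and $n_i$ levels for factor $i$. It keeps all the factorial projections of $\mathcal F$.

*Identification.* If $C$ has height at least three, $\mathcal F_C$ is regular by Proposition 2. If at most two factors have more than one level in $\mathcal F_C$, it is a replicated full factorial design, hence regular.

In the remaining case, $C$ has height at most two and $c\ge3$ factors have more than one level. Any two of them have join $\sigma_C$, so the height is two and they are distinct atoms. For any two of them, the product of their numbers of levels is the run size of $\mathcal F_C$. These numbers therefore have a common value $s\ge2$, and $\mathcal F_C$ is an $\mathrm{OA}(s^2,s^c,2)$. This cannot happen at strength three.

Finally, in the regular part replace every group $U$, of runs or of levels, by

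$$\bigoplus_{p\text{ prime}}\ \bigoplus_{k\ge0}p^kU/p^{k+1}U,$$

with the induced homomorphisms. This preserves orders, direct sums and surjections. It therefore preserves factorial projections, and it gives a pseudo-factor regular fraction. ∎

*Remark.* The terms of a hierarchical model are mutually orthogonal on a fraction exactly when it factorially projects on $I\cup J$ for all effects $I,J$ of the model (Pistone and Rogantin, 2008, Props. 2 and 4). Hence every hierarchical model which $\mathcal F$ estimates orthogonally is estimated orthogonally by $\mathcal F^*$.

## 6. Geometric regularity: squarefree numbers of levels

Throughout this section, $\mathcal F$ is geometrically regular, has strength at least three, and every $n_i$ is squarefree. Orthogonality is no longer given for meets of pseudo-factors, so the layers of Section 5 are not available. We work with joins and with group actions instead.

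### 6.1 Uniform partitions

Every $\theta_I$ is uniform, by induction on $|I|$. Indeed, for $i\in I$, Equation (2) gives

$$\frac{|\theta_{I\setminus i}|}{|\theta_I(x)|}=\frac{|(\theta_i\vee\theta_{I\setminus i})(x)|}{|\theta_i|},$$

so $|\theta_I(x)|$ depends only on $x_i$. For $|I|\ge2$ it is therefore constant. By (2), every $\theta_I\vee\theta_J$ is uniform too. In particular the runs are equally replicated, and we may assume that there are no replicates.

For $D\subseteq M$ put

$$\delta_D=\theta_{M\setminus D},\qquad \delta_D^-=\bigvee_{i\in D}\delta_{D\setminus i}.$$

A $\delta_D$-move changes only factors in $D$. For $i\in D$ we have $\delta_D\wedge\theta_i=\delta_{D\setminus i}$, and

$$[\delta_D:\delta_{D\setminus i}]=[\theta_i\vee\delta_D:\theta_i]\quad\text{divides } n_i. \tag{7}$$

Call $\nu$ *$D$-normal* if $\delta_D^-\le\nu\le\delta_D$ and, for each $i\in D$, every $\delta_D$-move which is $\theta_i$-parallel to a $\nu$-move is itself a $\nu$-move. Meets of $D$-normal partitions are $D$-normal. So is $\delta_D^-$, which equals $\delta_D\wedge(\theta_i\vee\delta_D^-)$ by (1).

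A $D$-normal partition $\nu$ has two basic properties.

- **N-1.** If $\beta\le\theta_i$ for some $i\in D$, and $\beta$ permutes with $\delta_D$, then $\beta$ permutes with $\nu$. This is because a transport along $\beta$ is $\theta_i$-parallel to the original move.
- **N-2.** If $|D|\ge2$, then $\nu$ is uniform. Indeed, for $i\in D$, the class $\nu(x)$ consists of one $\delta_{D\setminus i}$-class for each level of factor $i$ occurring in it. By transport along $\theta_i$, this set of levels depends only on $x_i$.

### 6.2 Steps of prime order

**Definition 2.** A *$D$-step of order $q$* is a triple $(\kappa,\nu,g)$ with the following properties.

1. $\kappa<\nu$ are uniform and $D$-normal, and $q=[\nu:\kappa]$ is prime.
2. $g$ is a permutation of the $\kappa$-classes whose cycles are the $\nu$-classes.
3. The set of *$g$-moves* $\{(x,y):y\in g(\kappa(x))\}$ is closed under $\theta_i$-parallelism of $\delta_D$-moves, for every $i\in D$.

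**Proposition 3.** For each non-empty $D$ there is a chain from $\delta_D^-$ to $\delta_D$ in which every consecutive pair carries a $D$-step.

*Proof.* It suffices to find a chain of uniform $D$-normal partitions in which each consecutive pair $\kappa<\nu$ carries a group $G$. This group must act freely on the $\kappa$-classes, with the $\nu$-classes as orbits, and each of its elements must satisfy Item 3. Indeed, $|G|=[\nu:\kappa]$ is then squarefree by (7), so $G$ is solvable. The orbits of the terms of a composition series give the required steps.

*Case $D=\{i\}$.* The partition $\theta_i\vee\delta_D$ divides the levels of factor $i$ into blocks of equal size. Since $\theta_i$ and $\delta_D$ permute, $\delta_D(x)$ is obtained by replacing $x_i$ by each level of its block. Take for $G$ the group generated by a permutation of the levels whose cycles are these blocks.

*Case $|D|\ge3$.* Put $\kappa=\delta_D^-$ and $\nu=\delta_D$. Each $\theta_i$ with $i\in D$ is admissible. Define shifts by two of them. By strength three and Proposition 1(3), every $\nu$-move lies in a shift, and shifts are closed under $\theta_i$-parallelism for all $i\in D$.

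If $x\,\delta_{D\setminus i}\,x'$, then $(x,y)$ and $(x',y)$ are $\theta_i$-parallel, so $g(x)=g(x')$ for every shift $g$. Proposition 1(4) now gives $G$.

*Case $D=\{i,j\}$.* For $K\subseteq M\setminus D$ put $\eta_K=\theta_{Ki}\vee\theta_{Kj}$. Then $\eta_\emptyset=1$ and $\eta_K\ge\eta_{M\setminus D}=\delta_D^-$. By (1), $\eta_K=\theta_K\wedge(\theta_i\vee\theta_{Kj})$, so

$$\delta_D\wedge\eta_K=\delta_D\wedge(\theta_i\vee\theta_{Kj}). \tag{8}$$

The same holds with $i$ and $j$ exchanged. Hence $\delta_D\wedge\eta_K$ is $D$-normal.

We build the chain downwards. Given a $D$-normal $\nu>\delta_D^-$, choose $K$ minimal with $\nu\not\le\eta_K$, and put $\kappa=\nu\wedge\eta_K$. Choose $k\in K$ and put $L=K\setminus k$, so that $\nu\le\eta_L$.

By N-1, $\theta_i$ and $\theta_j$ are admissible and $\nu$ permutes with $\theta_{ij}$. Let $B$ be a $\theta_k$-class. It meets every $\theta_{ij}$-class, by strength three. For a $\nu$-move $(x,y)$ starting in $B$, there is an intermediate run $z$ with

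$$x\ \theta_{Lj}\ z\ \theta_{Li}\ y .$$

This run is unique up to $\theta_{Lij}$. Label the move by $\tau(z)$, where $\tau=\theta_k\vee\theta_{Lij}$. We check the conditions of Proposition 1(2).

(a) Let $(x',y')$ start in $B$ and be $\theta_i$-parallel to $(x,y)$. Transport the $\theta_{Lj}$-move $(x,z)$ along $\theta_{ik}$ to $(x',z')$. Then $z'_i=y'_i$, and $z'$ agrees with $x'$ and $y'$ on $L$. So $z'$ is an intermediate run for $(x',y')$. Since $z'_k=z_k$, the labels agree. For $\theta_j$-parallel moves, transport the $\theta_{Li}$-move $(y,z)$ along $\theta_{jk}$ in the same way, noting that $y,y'\in B$.

(b) Let $z,z'$ be intermediate runs for $(x,y),(x,y')$. Then $z\,\theta_{Lj}\,z'$. By (1),

$$\theta_{Lj}\wedge\tau=\theta_{Lij}\vee\theta_{Kj}=\theta_{Lj}\wedge(\theta_i\vee\theta_{Kj}).$$

So the labels agree exactly when $z,z'$ are related by $\theta_i\vee\theta_{Kj}$. As $z_i=y_i$ and $z'_i=y'_i$, this is equivalent to the same relation between $y$ and $y'$. By (8), it is equivalent to $y\,\kappa\,y'$.

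Thus every $\nu$-move lies in a shift. Finally, let $g$ be a shift, $(x,y)\in g$ and $x\,\kappa\,x'$. By N-1 we can transport the move along $\theta_{Ki}$ and then $\theta_{Kj}$, obtaining $(x',y')\in g$ with $y\,\eta_K\,y'$. Also $y\,\nu\,y'$, so $g(x)=g(x')$. Proposition 1(4) gives $G$. ∎

Fix such a chain for each $D$. Let $\mathcal N$ be the set of all their members, and let $\mathcal J$ be the set of joins of members of $\mathcal N$. Every $\theta_I$ lies in $\mathcal N$. We do not know that the members of $\mathcal J$ are uniform, but their class sizes obey a form of Lagrange's theorem.

**Proposition 4.** Let $\gamma\in\mathcal J$, and let $x$ be a run.

1. Let $(\kappa,\nu,g)$ be one of the chosen steps, of order $q$, with $\kappa\le\gamma$. Then $g$ permutes the $\gamma$-classes and preserves their sizes. The class $(\gamma\vee\nu)(x)$ is the union of the orbit of $\gamma(x)$, which has length $1$ or $q$.
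2. For $\mu\in\mathcal N$, the ratio $|(\gamma\vee\mu)(x)|/|\gamma(x)|$ is an integer whose prime factors divide $|\mu|$.
3. If $\gamma\le\gamma'\in\mathcal J$, then $|\gamma(x)|$ divides $|\gamma'(x)|$. In particular, it divides $N$.

*Proof.*

1. Let the step belong to $D$. We may assume $\nu\not\le\gamma$. Let $\mu\le\gamma$ belong to the chain of a set $E$. The case $E\supsetneq D$ is impossible, since it gives $\mu\ge\delta_D\ge\nu$. If $E\subseteq D$, then $\mu\le\kappa$.

   Otherwise choose $i\in D\setminus E$ and $j\in E\setminus D$. Since $\delta_D\le\theta_j$, N-1 shows that $\mu$ permutes with $\delta_D$. Since $\mu\le\theta_i$, N-1 shows that $\mu$ permutes with $\nu$. A transport of a $g$-move along $\mu$ is then a $g$-move.

   As $\gamma$ is a join of such partitions $\mu$, it is preserved by $g$. Sizes are preserved because $\kappa$ is uniform. The last assertion follows from Item 2 of Definition 2.

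2. Let $\mu$ belong to the chain of $E$. Join to $\gamma$, one at a time, the upper members of the steps of all proper subsets of $E$. Take the subsets in order of increasing size, and each chain from below. Then continue along the chain of $E$ up to $\mu$. Item 1 applies at every stage, and the order of each step used divides $|\mu|$.

3. Apply Item 2 repeatedly. ∎

### 6.3 The regular fraction

**Theorem 2.** Let $\mathcal F$ be a geometrically regular array of strength at least three, with all $n_i$ squarefree. There is an equally replicated subgroup $\mathcal F^*$ of $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}$, with $N$ runs, such that for every $I\subseteq M$:

1. the projections of $\mathcal F$ and $\mathcal F^*$ on $I$ have the same number of distinct points, all equally replicated;
2. these projections have the same generalized word length pattern.

*Proof.* As above, assume that $\mathcal F$ has no replicates. Fix a prime $p$, and let $v_p$ denote the exponent of $p$ in an integer. Put $r_p(I)=v_p([1:\theta_I])$ and $e=v_p(N)$. By (2),

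$$r_p(I\cup\{i\})-r_p(I)=v_p([\theta_i\vee\theta_I:\theta_i]).$$

This is $0$ or $1$, and it does not increase with $I$. So $r_p$ is the rank function of a matroid of rank $e$. We show that this matroid is representable over $\mathbb F_p$.

*An action of a vector space.* The cocircuits are the minimal sets $D$ such that $p$ divides $|\delta_D|$. For such a set, $|\delta_D^-|$ is prime to $p$, by Proposition 4(2). By (7), the chain of $D$ has exactly one step $(\kappa_D,\nu_D,g_D)$ of order $p$, and $|\kappa_D|$ is prime to $p$.

Let $\pi$ be the join of the members of $\mathcal N$ whose class size is prime to $p$. By Proposition 4(1), every $g_D$ acts on the classes of every $\gamma\in\mathcal J$ with $\gamma\ge\pi$.

These actions commute. Indeed, distinct cocircuits $D,E$ are incomparable, so $\nu_D$ and $\nu_E$ permute, as in the proof of Proposition 4. Given a $g_D$-move $(x,y)$ and a $g_E$-move $(x,z)$, choose $w$ with $z\,\nu_D\,w$ and $y\,\nu_E\,w$. By parallelism in a factor of $D\setminus E$, the pair $(z,w)$ is a $g_D$-move. Likewise $(y,w)$ is a $g_E$-move.

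Thus the $\mathbb F_p$-space $W$ with basis $(w_D)$, indexed by the cocircuits, acts on these classes, with $w_D$ acting as $g_D$.

*Linear forms.* Fix a run $x$. Let $W_0$ be the stabilizer of $\pi(x)$, and let $W_i\supseteq W_0$ be that of $(\theta_i\vee\pi)(x)$.

For $\gamma\ge\pi$ in $\mathcal J$, the union of the orbit of $\gamma(x)$ is a class of $\gamma\vee\bigvee_D\nu_D$. Its size divides $N$, by Proposition 4(3). Taking $\gamma=\pi$ shows that $U_p=W/W_0$ has dimension at most $e$. Taking $\gamma=\theta_i\vee\pi$, whose class sizes are multiples of $N/n_i$, shows that the index of $W_i$ divides $n_i$. This index is therefore $1$ or $p$. So $W_i$ is the kernel of a linear form $\varphi_i$, which we regard as a form on $U_p$.

We claim that

$$\varphi_i(w_D)\ne0\iff i\in D. \tag{9}$$

If $i\notin D$, then $\nu_D\le\theta_i$, so $\varphi_i(w_D)=0$. Now let $i\in D$, and suppose that $\varphi_i(w_D)=0$. Pass from $\theta_i$ to $\theta_i\vee\pi$, and then along the chain of $D$ to $\theta_i\vee\pi\vee\delta_D$. The only step of order $p$ fixes the class of $x$. By Proposition 4, the size of this class is thus multiplied in total by a number prime to $p$. But $\theta_i\vee\delta_D$ lies below the last partition, and $p$ divides $[\theta_i\vee\delta_D:\theta_i]$ by (7). This contradicts Proposition 4(3), and proves (9).

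Let $B$ be a basis of the matroid. For each $i\in B$ there is a cocircuit which meets $B$ only in $i$. By (9), the forms indexed by $B$ are independent, so $\dim U_p=e$. A set of $e$ factors which is not a basis is disjoint from some cocircuit $D$. Its forms vanish on the non-zero image of $w_D$ in $U_p$, so they are dependent. The $\varphi_i$ therefore represent the matroid.

*Conclusion.* Let the runs of $\mathcal F^*$ be $\bigoplus_pU_p$. Define factor $i$ by its forms $\varphi_i$ for the primes $p\mid n_i$, with values in $\prod_{p\mid n_i}\mathbb F_p\cong\mathbb Z_{n_i}$. The projection on $I$ has $\prod_pp^{r_p(I)}=[1:\theta_I]$ points. This proves Item 1.

Let $b_u$ be the coefficients of the counting function in the complex coding. For either fraction, Parseval's identity and Item 1 give

$$\sum_{\operatorname{supp}u\subseteq I}\left|\frac{b_u}{b_0}\right|^2=\frac{\prod_{i\in I}n_i}{[1:\theta_I]} .$$

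By Möbius inversion, the sums over the exponents $u$ with a given support agree for the two fractions. These sums determine the word length patterns of Xu and Wu (2001), which proves Item 2. ∎

**Corollary.** Let $t\ge3$. A hereditarily orthogonal array of strength $t$ with parameters $N,n_1,\dots,n_m$ exists if, and only if, for every prime $p$ the space $\mathbb F_p^{v_p(N)}$ contains subspaces of dimensions $v_p(n_1),\dots,v_p(n_m)$, any $t$ of which have a direct sum. If all the $n_i$ are squarefree, the same criterion holds for geometrically regular arrays.

*Proof.* By Theorems 1 and 2, existence is equivalent to that of a pseudo-factor regular fraction. Split its group of runs into primary parts and take dual spaces. ∎

## 7. Examples

**Bounds on the run size.** Consider a hereditarily orthogonal array of strength three with $m$ factors at $n$ levels. Apply Rao's bound (Hedayat, Sloane and Stufken, 1999, Th. 2.1) to each primary part of $\mathcal F^*$. This gives

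$$N\ \ge\ \prod_q\bigl(q+q(q-1)(m-1)\bigr),$$

where $q$ runs over the maximal prime powers dividing $n$. For squarefree $n$, geometric regularity suffices. With six levels we obtain $N\ge6m(2m-1)$, whereas Rao's bound for the array itself is $30m-24$.

**Parameters which force partial aliasing.** The product of an $\mathrm{OA}(24,2^{12},3)$ and an $\mathrm{OA}(243,3^{12},3)$ is an $\mathrm{OA}(5832,6^{12},3)$. Since $v_2(5832)=3$, no array with these parameters is geometrically regular.

The product of two copies of the first array is an $\mathrm{OA}(576,4^{12},3)$. Here $v_2(576)=6$, and 64 runs allow at most six four-level factors at strength three. So no array with these parameters is hereditarily orthogonal.

**Strength two.** A pair of orthogonal Latin squares of order ten gives a hereditarily orthogonal $\mathrm{OA}(100,10^4,2)$. A regular fraction with these parameters would need four pairwise independent vectors in $\mathbb F_2^2$. Strength three is therefore necessary in Theorem 1(1) and in Theorem 2.

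**An $\mathrm{OA}(2000,10^5,3)$ which is regular in no coding.** Index the factors by $i\in\mathbb F_5$. Let $V$ be the space of polynomials over $\mathbb F_5$ of degree at most two. Define $f:V\to\mathbb F_2$ by $f(0)=1$ and $f(a)=0$ otherwise. The runs are the pairs

$$(a,b)\in V\times\mathbb F_2^5\quad\text{with}\quad\sum_ib_i=f(a),$$

and factor $i$ has level $(a(i),b_i)$. This array has strength three.

To see that it is hereditarily orthogonal, let $S$ be a subspace of $V^*$. Let $I(S)$ be the set of $i$ such that evaluation at $i$ lies in $S$. If $S$ is proper, then $|I(S)|\le2$. Let $T$ be a space of linear forms in the $b_i$ with $i\in I(S)$, taken modulo $\sum_i b_i$. The values of the forms in $S$ and $T$ define a partition of the runs, and each $\theta_i$ is of this type. Such pairs $(S,T)$ are closed under sum and intersection, because any four of the $b_i$ are independent modulo $\sum_i b_i$.

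Given two pairs, choose $h$ outside $I(S)$ for each of their spaces $S$ which is proper. The substitution $b_h\mapsto b_h-f(a)$ maps the runs onto the group $V\times\{b:\sum_i b_i=0\}$. It carries the partitions of the two pairs, of their sum and of their intersection to the corresponding coset partitions. Our partitions therefore form a lattice and are mutually orthogonal.

Now suppose the array were a coset of a subgroup, for some abelian group structures on the levels. Some character $\sum_i\chi_i(a(i),b_i)$, with values in $\mathbb R/\mathbb Z$, would be constant on the array and take a different value at the missing point $a=0$, $b=0$.

Changing two of the $b_i$ at a time shows that all the differences $\chi_i(s,1)-\chi_i(s,0)$ have one value $\varepsilon$, with $2\varepsilon=0$. The missing point gives $\varepsilon=1/2$. Hence

$$\tfrac12f(a)+\sum_i\chi_i(a(i),0)$$

is constant on $V$. Take its alternating sum over the eight subset sums of the independent polynomials $z(z-1)$, $(z-2)(z-3)$ and $z(z-4)$. Each $i$ is a root of one of them, so all the $\chi_i$ terms cancel. This leaves $1/2=0$, a contradiction.

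Both theorems apply to this array. Their conclusions thus cannot be strengthened to an isomorphism between $\mathcal F$ and $\mathcal F^*$.

## 8. Appendix: Finite modular lattices

The following facts can be found in Birkhoff (1967, Chs. I–IV).

**(A1)** The intervals $[\alpha\wedge\beta,\alpha]$ and $[\beta,\alpha\vee\beta]$ are isomorphic. *Projectivity* is the equivalence relation generated by these transpositions. By the Jordan–Hölder theorem, the number $\ell_c(\alpha)$ of covering pairs of a projectivity class $c$ in a maximal chain from $\alpha$ to the top is independent of the chain. Consequently $\ell_c(\alpha\wedge\beta)+\ell_c(\alpha\vee\beta)=\ell_c(\alpha)+\ell_c(\beta)$.

**(A2)** The following are equivalent: the lattice is complemented; its top is a join of atoms; its bottom is a meet of coatoms. These properties pass to intervals.

**(A3)** A complemented modular lattice is a direct product of indecomposable lower intervals $[0,\sigma]$, with projections $\gamma\mapsto\gamma\wedge\sigma$. An indecomposable one, and likewise its dual, is the lattice of subspaces of a projective space with at least three points on each line. In such a space, the points outside a proper subspace span the whole space.
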